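\documentclass[aps,prb,twocolumn,amsmath,amssymb]{revtex4-1}
\usepackage{amsmath,amssymb,amsfonts}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\amp}{\mathcal{A}}
\newcommand{\done}{\hfill$\square$}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{An elementary solution of the random Floquet circuit at large local dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the results of Chan, De Luca and Chalker for a time-periodic brickwork circuit of Haar-random gates. The results concern the spectral form factor, local relaxation, the growth and saturation of entanglement, and the out-of-time-order correlator. They hold as the local dimension $q$ tends to infinity at fixed length and time. Our proof counts distinct indices in a sum over paths and needs neither Weingarten functions nor a classification of diagrams. Its inputs are the invariance of Haar measure, unitarity, and the Gaussian limit of a fixed number of matrix entries. All integer R\'enyi indices are treated together, which also proves the conjecture that the saturation coefficients are the Catalan numbers.
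\end{abstract}

\maketitle

\section{Introduction}

A single random matrix describes a chaotic system that has no geometry. To study how information travels, one can instead place independent random unitaries on the bonds of a chain and apply them periodically in time. Chan, De Luca and Chalker \cite{CDC} introduced this model and solved it for large local dimension $q$. They found a spectral form factor of random-matrix type, immediate local relaxation, and ballistic spreading of entanglement and of operators.

The difficulty is that each gate recurs in every period, so averaging correlates different times. Ref.~\onlinecite{CDC} controls these correlations with the diagrammatic form of the Weingarten formula.\cite{BB,CS} Its estimates use eight cases for adding a contraction, a table of costs between seven types of block, and a computer enumeration for the third R\'enyi entropy.

Other work bears on separate parts of the solution. The ramp in the form factor is related to the closeness of a two-layer circuit to a global Haar unitary, which has been studied with Weingarten calculus \cite{SHH,BLY} and with path-recording oracles.\cite{MH} The decay of correlators reflects the asymptotic freeness of random matrices on overlapping tensor factors, proved with Weingarten calculus by Charlesworth and Collins.\cite{CC} For entanglement, the closest result is due to Hastings.\cite{Hastings} By analysing the dominant pairings, he showed that a network of identical Gaussian tensors has the same leading moments as a network of independent ones.

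Here we prove the whole solution without any of these results. We expand each quantity over pairs of paths and use one observation: because the rows and columns of a gate have random phases, each relevant path interferes with only a bounded number of others. The order of a contribution is then bounded by counting free indices. For correlators, we stop a path when it first repeats an index and discard the remainder by unitarity. For entanglement, counting the components of one graph shows that different times decouple, for every R\'enyi index at once.

Several ingredients are borrowed. The treatment of the form factor is the diagonal approximation,\cite{Berry} in the language of paths used in Refs.~\onlinecite{GC,Chalker}, together with a bound on its error. Counting indices by connectivity goes back to Wigner.\cite{Wigner} The distinction between new and repeated steps comes from the study of random permutations,\cite{BS} and has a quantum counterpart in Ref.~\onlinecite{MH}. That limited symmetry can suffice for freeness is known from Ref.~\onlinecite{AF}. Once times are decoupled, we use the standard sum over permutations for independent random tensors,\cite{CNZ,ZN} and for the third entropy we use the recursion of Ref.~\onlinecite{CDC}. Our contribution is the pair of arguments in Lemmas~\ref{return} and~\ref{decouple}, which replace the diagrammatic analysis.

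Section~\ref{results} states the theorem. Section~\ref{averaging} gives the rules for averaging, Sec.~\ref{evaluation} applies them, and Sec.~\ref{summary} concludes. Two short appendices prove the rules and evaluate a counting sequence.

\section{Model, observables and results}\label{results}

Take an even number $L$ of sites, each with state space $\mathbb{C}^q$, and independent Haar unitaries $U_{i,i+1}$ on the bonds. The Floquet operator is $W=W_2W_1$, where
\begin{align}
W_1&=U_{1,2}\otimes U_{3,4}\otimes\cdots\otimes U_{L-1,L},\\
W_2&=\openone\otimes U_{2,3}\otimes\cdots\otimes U_{L-2,L-1}\otimes\openone .
\end{align}
Angle brackets denote the ensemble average, and $\tr=q^{-L}\Tr$.

The theorem consists of statements (a)--(d) below. In all of them $L$ and the integer $t\ge1$ are fixed and $q\to\infty$. Implied constants may depend on every fixed parameter.

\subsection{Spectral form factor}

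Let $K(t)=\langle|\Tr W^t|^2\rangle$, which is even in $t$.

\medskip\noindent\textbf{Theorem (a).} \emph{$K(t)\to t$.}

\subsection{Dynamics}

\subsubsection{Local relaxation}

For each site $x$ fix a traceless Hermitian operator $O(x)$ that acts on that site and squares to the identity. This requires $q$ to be even, as we assume in (b) and (d). Put $O(x,t)=W^{-t}O(x)W^t$.

\medskip\noindent\textbf{Theorem (b).} \emph{$\langle\tr[O(x,t)O(x)]\rangle\to0$.}
\medskip

This correlator is even in $t$ and equals $1$ at $t=0$.

\subsubsection{Entanglement spreading}

Let $A$ and $B$ be the left and right halves of the chain. Let $\rho_A(t)$ be the reduced state of $W^t|\psi\rangle$, where $|\psi\rangle$ is any product state. The R\'enyi entropies are defined by $e^{(1-\alpha)S_\alpha}=\Tr\rho_A^\alpha$. Number the layers of $W^t$ from $1$ to $2t$, and let $D$ be the last layer that couples $A$ to $B$. Thus $D=2t$ if $L/2$ is even, and $D=2t-1$ otherwise.

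\medskip\noindent\textbf{Theorem (c).} \emph{For every fixed integer $\alpha\ge2$,}
\begin{equation}\label{renyi}
\langle\Tr\rho_A^\alpha\rangle\sim
\begin{cases}
F_\alpha(D)\,q^{-(\alpha-1)D}, & D\le L/2,\\
\mathrm{Cat}(\alpha)\,q^{-(\alpha-1)L/2}, & D>L/2.
\end{cases}
\end{equation}
\emph{Here $\mathrm{Cat}(\alpha)=\binom{2\alpha}{\alpha}/(\alpha+1)$, and the integers $F_\alpha(D)$, defined in Sec.~\ref{entropy}, lie between $2^D$ and $2^{\alpha!D}$. Moreover $F_2(D)=2^D$, and $F_3(D)\sim\lambda^{D+1}/2$ as $D\to\infty$, where $\lambda=(4+3\sqrt2)/2$.}
\medskip

For even $L/2$ this is the formula of Ref.~\onlinecite{CDC}, with $f_\alpha(t)=F_\alpha(2t)$ and with the constant factor in $f_3$ made explicit. For odd $L/2$ that formula needs $2t-1$ in place of $2t$, since the last layer cannot change the entanglement. The Catalan coefficient was conjectured there and checked for small $\alpha$.

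\subsubsection{Out-of-time-order correlator}

Define
\begin{align}
\mathcal{C}(x,y,t)&=\tfrac12\big\langle\tr\big|[O(x,t),O(y)]\big|^2\big\rangle\nonumber\\
&=1-\big\langle\tr\big[(O(x,t)O(y))^2\big]\big\rangle .\label{otoc}
\end{align}
The light cone of $x$ is the set of input sites $y$ from which the circuit $W^t$ leads to the output site $x$. It is given by $-2t<y-x\le2t$ for even $x$, and by $-2t\le y-x<2t$ for odd $x$.

\medskip\noindent\textbf{Theorem (d).} \emph{$\mathcal{C}(x,y,t)\to1$ if $y$ is in the light cone of $x$, and $\mathcal{C}(x,y,t)=0$ otherwise.}
\medskip

This is the step at $|x-y|=2t$ found in Ref.~\onlinecite{CDC}. The formula there includes both endpoints, but at one of them the operators commute exactly. Negative times follow from $\mathcal{C}(x,y,-t)=\mathcal{C}(y,x,t)$.

\section{Ensemble averaging}\label{averaging}

Conjugation by single-site unitaries preserves the law of $W$, so we may choose the basis on each site freely. We also replace the two identities in $W_2$ by independent $q\times q$ Haar unitaries. These can be absorbed into the end gates of $W_1$, so the law of $W$ is again unchanged. Every layer now acts on every site.

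Call the basis states of a site \emph{letters}, and regard letters of different sites as different. A gate \emph{reads} the letters on its sites, which form its column index, and \emph{writes} letters, which form its row index. A \emph{wire} joins the gate that writes a letter to the gate that reads it. A \emph{path} $p$ is a choice of all the letters in a circuit, and its amplitude $\amp(p)$ is the product of the corresponding matrix entries. Because the matrices recur, an entry can be used in more than one layer.

We need two classical facts, proved in Appendix~\ref{haarproof}.

\begin{lemma}\label{haar}
Consider a monomial of fixed degree $r$ in the entries of an $N\times N$ Haar unitary and their conjugates.

(i) Its mean vanishes unless each row index occurs equally often in conjugated and unconjugated factors, and likewise each column index.

(ii) As $N\to\infty$ its mean is $N^{-r/2}(\mu+o(1))$, uniformly in the indices. Here $\mu$ is the mean of the same monomial in independent standard complex Gaussians.
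\end{lemma}

Apply (ii) to each of the independent matrices. If the gates write $n$ letters along each of the paths $p$ and $p'$, then
\begin{equation}\label{size}
\big\langle\amp(p)\overline{\amp(p')}\big\rangle=q^{-n}(\mu+o(1))=O(q^{-n}).
\end{equation}
The Gaussian moment $\mu$ is zero unless each entry occurs as often as its conjugate.

\section{Evaluation of results}\label{evaluation}

\subsection{Spectral form factor}

We have $K(t)=\sum_{p,p'}\langle\amp(p)\overline{\amp(p')}\rangle$, where $p$ and $p'$ run over the $q^n$ closed paths and $n=2tL$. By Lemma~\ref{haar}(i), a term vanishes unless every letter of $p'$ occurs in $p$. So each $p$ has $O(1)$ partners. By \eqref{size}, the $O(q^{n-1})$ paths $p$ that repeat a letter contribute $O(1/q)$ in total.

Suppose the letters of $p$ are distinct. Then $\mu=1$ if $p'$ uses exactly the entries of $p$, and $\mu=0$ otherwise. The $t$ translates of $p$ by whole periods are distinct and use these entries.

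Conversely, let $p'$ use these entries, and translate $p$ so that the two paths agree at the first copy of $U_{1,2}$. Each letter is written by just one entry of $p$ and read by just one. Agreement at a gate therefore forces agreement at every gate joined to it by a wire. The circuit is connected, so the paths coincide.

Each of these $q^n(1-O(1/q))$ paths $p$ thus contributes $q^{-n}(t+o(1))$, which proves (a).\done

\subsection{Relaxation of local observables}\label{local}

The eigenvalues $\pm1$ of $O(x)$ have equal multiplicity. Choose the basis so that $O(x)$ exchanges the letters of site $x$ in pairs. We call $O(x)$ a \emph{flip}, and call paired letters \emph{mates}. In this subsection the inverse of a gate also counts as a gate.

Say that a product of gates and flips is \emph{reduced} if the following holds for any two mutually inverse gates in it. The factors between them that act on any of their sites either include a gate or consist of exactly one flip.

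\begin{lemma}\label{return}
Let $V=g_r\cdots g_1$ be a fixed reduced product containing a gate. Then $\langle|\tr V|^2\rangle=O(1/q)$.
\end{lemma}

\emph{Proof.} It suffices to prove this bound uniformly for the diagonal elements $V_{ss}$. Expand $V|s\rangle$ over paths. Call a letter written by a gate \emph{new} if neither it nor its mate has appeared earlier in the path, including in $s$. A path that returns to $s$ must write a letter that is not new, since its last gate does so.

Consider the paths through $g_1,\dots,g_k$ for which $g_k$ is the first gate to write such a letter. Let $v_k$ be the sum of their final states, weighted by their amplitudes. By unitarity,
\begin{equation}
|V_{ss}|=\Big|\sum_k\langle s|g_r\cdots g_{k+1}|v_k\rangle\Big|\le\sum_k\|v_k\| .
\end{equation}
Now $\langle\|v_k\|^2\rangle$ is the sum of $\langle\amp(p)\overline{\amp(p')}\rangle$ over pairs of these paths with a common final state. If their gates write $n$ letters, there are $O(q^{n-1})$ choices of $p$, and each term is $O(q^{-n})$. It remains to show that each $p$ has $O(1)$ partners. We show that in a nonzero term every letter of $p'$, or its mate, occurs in $p$.

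Suppose not. Then some gate $g_i$ writes in $p'$ a letter that is absent from $p$. The final states agree, so $i<k$ and the letter is new. Say $g_i$ is one of the Haar matrices $U$; for $U^\dagger$, exchange rows and columns. The output of $g_i$ is a row index $\omega$ of $U$ that is absent from $\amp(p)$. By Lemma~\ref{haar}(i) it must be balanced within $p'$, by a gate $g_j=U^\dagger$ that reads $\omega$. Since the letter was new, $i<j\le k$.

But $V$ is reduced. Between steps $i$ and $j$, either a letter of $\omega$ is overwritten by a new one, or $\omega$ is changed by a single flip. All gates before step $j$ write new letters, so $\omega$ is not restored. This is a contradiction.\done

\medskip
Given sites $x$ and $y$, let $R$ be the part of the circuit $W^t$ whose gates lie on some route, forward in time, from input $y$ to output $x$. Then $W^t=QRP$, where $Q$ contains the gates that do not lead to $x$, and $P$ contains the other gates that cannot be reached from $y$. No gate of $Q$ acts on $x$, and no gate of $P$ acts on $y$. Hence, for $\nu\ge1$,
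\begin{equation}\label{cone}
\tr\big[(O(x,t)O(y))^\nu\big]=\tr\big[(R^\dagger O(x)R\,O(y))^\nu\big].
\end{equation}

The product on the right is reduced. Indeed, take two mutually inverse gates with no gate on their sites between them. Every block $R$ or $R^\dagger$ has a gate on those sites, so the two lie in adjacent blocks. If the earlier one is in $R$, it is the last gate of $R$ on each of its sites. Since it leads to $x$, it acts on $x$, and the one intervening flip is $O(x)$. If the earlier one is in $R^\dagger$, the same reasoning applies with $y$.

Finally, $R$ contains a gate exactly when $y$ is in the light cone of $x$. In that case Lemma~\ref{return} shows that \eqref{cone} tends to zero in mean square. Taking $y=x$ and $\nu=1$ proves (b).\done

\subsection{Purity and R\'enyi entropies}\label{entropy}

Put $h=L/2$ and $m=\min(D,h)$. In each layer $k\le D$ keep only the gates that tile the interval
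\[
I_k=[\,h-(D-k),\;h+1+(D-k)\,]\cap[1,L].
\]
All other gates can be moved to the end of the circuit and act within $A$ or within $B$. They do not affect the spectrum of $\rho_A$.

Take $|\psi\rangle$ to be a basis state. A path is now a list of \emph{words}: the word at level $k\ge1$ is the string written on $I_k$ by layer $k$, and the word at level $0$ is fixed. Let $n=\sum_{k=1}^D|I_k|$. We call the last $m$ levels \emph{exposed}. At these levels the first and last letters of the word are read by no gate, and they form the $A$ and $B$ indices of the final state. Every other letter is read by the next layer. Thus
\begin{equation}\label{replica}
\Tr\rho_A^\alpha=\sum\;\prod_{a=1}^\alpha\amp(p_a)\overline{\amp(p'_a)},
\end{equation}
where at each exposed level the word of $p'_a$ has the first letter of the word of $p_a$ and the last letter of the word of $p_{a+1}$. Here $p_{\alpha+1}=p_1$.

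Let $Z$ be the mean of the right side of \eqref{replica} when each retained gate in each layer is replaced by an independent complex Gaussian matrix. Its entries have variance $1/N$ if the gate is $N\times N$.

\begin{lemma}\label{decouple}
$\langle\Tr\rho_A^\alpha\rangle=Z+o(q^{-(\alpha-1)m})$.
\end{lemma}

\emph{Proof.} Two adjacent letters at level $k\ge1$ form either a row index in layer $k$ or a column index in layer $k+1$. Lemma~\ref{haar}(i) also holds for Gaussian matrices. In both models we may therefore keep only terms in which every adjacent pair in a primed word occurs in some unprimed word. Given the unprimed paths, there are $O(1)$ such terms, each with mean $O(q^{-\alpha n})$.

Form a graph on the $\alpha D+1$ unprimed words, counting the initial word once, by joining words that share a letter. Write its number of components as $\alpha D+1-\delta$. If we choose the words in turn along a spanning forest, starting with the initial word, then $\delta$ of them must repeat a letter already chosen. So there are $O(q^{\alpha n-\delta})$ terms with a given $\delta$.

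Successive pairs in a primed word overlap, so all its letters come from one component. At an exposed level, the word of $p'_a$ therefore connects those of $p_a$ and $p_{a+1}$, and all $\alpha$ words of that level lie in one component. Consequently
\begin{equation}\label{defect}
\delta\ge(\alpha-1)m,
\end{equation}
and equality forces unprimed words at different levels to have no letter in common. Terms with strict inequality are negligible in both models. By \eqref{size}, it suffices to show that each remaining term has the same Gaussian moment $\mu$ whether the matrices recur or are independent.

In such a term each letter has a definite level, namely that of the unprimed words containing it. We may assume that the primed paths use only entries used by the unprimed ones, since otherwise both moments vanish. We claim that a primed word at level $k$ consists of letters of level $k$.

For $k=D$ this is the boundary condition in \eqref{replica}. If it holds for $k$, the entries that write the word are used by unprimed paths in layer $k$, so they read letters of level $k-1$. Any other letters of the preceding word are exposed, and have level $k-1$ by the boundary condition. The claim follows by downward induction. Hence no entry occurs in two different layers, and the two moments agree.\done

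\medskip
We evaluate $Z$ by Wick's theorem. Each gate $g$ receives a label $\pi_g$ in the symmetric group $\mathfrak{S}_\alpha$, which pairs $p'_a$ with $p_{\pi_g(a)}$. An exposed letter lies on a wire whose free end has a fixed label: the identity $e$ on the left, and the cycle $\gamma:a\mapsto a+1$ on the right. Summing over the letters on a wire with end labels $\pi,\sigma$ gives a factor $q$ for each cycle of $\pi^{-1}\sigma$. The variances supply $q^{-\alpha}$ per wire, and the fixed initial letters supply $1$. Therefore
\begin{equation}\label{wick}
Z=\sum_{\text{labellings}}\;\prod_{\text{wires}}q^{-d(\pi,\sigma)},
\end{equation}
where $d(\pi,\sigma)=\alpha-\#\mathrm{cycles}(\pi^{-1}\sigma)$ is the distance in transpositions.

The wires of an exposed level $k$ form a zigzag from $e$ to $\gamma$, passing alternately through gates of layers $k$ and $k+1$. Its length is at least $d(e,\gamma)=\alpha-1$. Hence $Z\sim Fq^{-(\alpha-1)m}$, where $F\ge1$ counts the labellings in which these $m$ zigzags are geodesics and all other wires join equal labels. A geodesic may repeat a label in consecutive places.

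\emph{Late times, $D>h$.} The unexposed wires connect all gates in layers $1,\dots,D-h+1$, so these gates share one label $\pi$. A geodesic cannot leave $\pi$ and return to it. The next layer is therefore also labelled $\pi$, and so on. Thus $F$ counts the permutations with $d(e,\pi)+d(\pi,\gamma)=\alpha-1$. These are in bijection with the noncrossing partitions of $\alpha$ points, of which there are $\mathrm{Cat}(\alpha)$.\cite{Biane,NS}

\emph{Early times, $D\le h$.} Read backwards in time, the gates form a triangle with rows of $1,2,\dots,D$ gates. The count $F$ depends only on $\alpha$ and $D$, and defines $F_\alpha(D)$. The labellings are generated from an empty row by the following rule. Place $e$ to the left of the current row and $\gamma$ to its right. Then form the next row by choosing, in each gap, a permutation on a geodesic between the two ends of that gap.

For $\alpha=2$ exactly one gap offers a choice, between $e$ and $\gamma$, so $F_2(D)=2^D$. Appendix~\ref{count} applies the rule to larger $\alpha$, completing (c).\done

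\subsection{Out-of-time-order correlator}

Take $\nu=2$ in \eqref{cone}. Inside the light cone its mean tends to zero, as shown in Sec.~\ref{local}. Outside, $R=\openone$ and $x\ne y$, so it equals $1$. Substitution in \eqref{otoc} proves (d).\done

\section{Summary and outlook}\label{summary}

The four results follow from one estimate: a relevant path has boundedly many partners, and each repeated letter costs a factor $1/q$. The proof never needs the size or sign of a non-Gaussian correction. It also shows that the correlators in (b) and (d) converge in mean square, and that \eqref{cone} tends to zero inside the light cone for every fixed $\nu\ge1$.

We have treated only the leading order at fixed $L$ and $t$. If a rate is wanted, the Weingarten formula \cite{CS} shows that each average is a rational function of $q$ for large $q$. The errors in (a), (b) and (d), and the relative error in \eqref{renyi}, are then automatically $O(1/q)$. We have not rederived the subleading terms of the autocorrelation function reported in Ref.~\onlinecite{CDC} for $t=2,3$. For such corrections the diagrammatic expansion remains the appropriate tool.

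\appendix

\section{Proof of Lemma~\ref{haar}}\label{haarproof}

Multiplying one row or column by a phase preserves Haar measure. This gives (i).

For (ii), permute the rows and columns so that all indices are at most $r$. Only finitely many monomials remain, which gives uniformity. The first $r$ columns of $U$ can be obtained by applying Gram--Schmidt to $r$ independent standard Gaussian vectors in $\mathbb{C}^N$. By the law of large numbers, their Gram matrix divided by $N$ tends to the identity. So the $r\times r$ corner of $\sqrt N\,U$ converges in law to a standard Gaussian matrix. Each column of $U$ is uniform on the unit sphere, so
\[
\big\langle|\sqrt N\,U_{ij}|^{2k}\big\rangle=\frac{k!\,N^k}{N(N+1)\cdots(N+k-1)}\le k!\,.
\]
By H\"older's inequality the rescaled monomials are bounded in mean square, and hence their means converge.\done

\section{Third and higher R\'enyi entropies}\label{count}

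For $\alpha=3$, a geodesic from $e$ to $\gamma$ visits at most one of the three transpositions. A row therefore consists of copies of $e$, then $w\ge0$ copies of one transposition, then copies of $\gamma$. By the rule of Sec.~\ref{entropy}, a row with $w=0$ has five successors, of widths $0,0,1,1,1$. A row with $w>0$ has four, of widths $w-1,w,w,w+1$. This is the recursion of Ref.~\onlinecite{CDC}. If $c_w(D)$ counts the labellings whose $D$th row has width $w$, then
\begin{equation}\label{rec}
F_3(D+1)=4F_3(D)+c_0(D).
\end{equation}

Put $z=2^{-1/2}$, so that $\lambda=2+3z=2+z+z^{-1}$. Then $c_w(D)z^w/\lambda^D$ is the law at time $D$ of an irreducible aperiodic Markov chain on $w\ge0$. The chain moves up from $0$ with probability $3z/\lambda$. From $w>0$ it moves up with probability $z/\lambda$ and down with probability $z^{-1}/\lambda$. By detailed balance its stationary weights are proportional to $1,\frac32,\frac34,\frac38,\dots$, whose sum is $4$. Hence $c_0(D)\sim\lambda^D/4$. Since $\lambda>4$ and $2\lambda(\lambda-4)=1$, Eq.~\eqref{rec} gives
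\[
F_3(D)\sim\frac{\lambda^D}{4(\lambda-4)}=\frac{\lambda^{D+1}}{2}.
\]

For any $\alpha$, exactly $2^D$ labellings use only $e$ and $\gamma$, so $F_\alpha(D)\ge2^D$. These labellings correspond to the sets of gates that meet every zigzag in an initial segment. Define a partial order by $\pi\preceq\sigma$ when $d(e,\pi)+d(\pi,\sigma)=d(e,\sigma)$. Labels increase along each zigzag, so for each $\sigma$ the gates with label $\preceq\sigma$ form such a set. These $\alpha!$ sets determine the labelling, whence $F_\alpha(D)\le2^{\alpha!D}$.\done

\end{document}
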